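\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newenvironment{proof}{\par\noindent{\bf Proof:\ }}{\hfill$\Box$\par\medskip}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\step}[1]{\par\smallskip\noindent\emph{#1}}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\title{A Characterization of Deep Architectures\\ with Connected Sublevel Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine exactly which layer widths guarantee that the training loss of a fully connected network on $N\ge2$ distinct samples has connected sublevel sets. The guarantee is over a class of activations that includes ReLU, Leaky-ReLU, tanh and GELU. Every hidden layer must have at least two neurons. In addition, either the last hidden layer has at least $N$ neurons, or an earlier one has at least $N-1$ and the hidden widths after it are non-increasing and exceed the output dimension. Every other architecture can have disconnected global minima.
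\end{abstract}

\section{Introduction}
Work on the loss surfaces of wide networks has dealt with the absence of bad basins and valleys \cite{LDS,Ng19,VBB}, with low-loss paths between particular solutions \cite{Kud,NBM}, and with the connectivity of entire sublevel sets \cite{FB,KMP,Ng19,Ng21}. This paper concerns the last property and strengthens the main theorem of Nguyen \cite{Ng21}.

For a convex loss and $N$ distinct samples, that theorem gives connected sublevel sets under three hypotheses:
\begin{enumerate}
\item The \emph{first} hidden layer has width at least $N+1$.
\item From the second layer on, the widths decrease \emph{strictly}.
\item The activation is a \emph{monotonic bijection} of $\RR$ and is not a linear combination of its translates.
\end{enumerate}
The third hypothesis excludes ReLU, for which the best deep result we know requires width $2N$ in every hidden layer \cite[Theorem 6.1]{Ng19}. A layer of width $N$ at an arbitrary depth, followed by a pyramid, is known to exclude bad valleys \cite{Ng19} or bad basins \cite{LDS}, but these properties are weaker than connectivity. Widths of order $\sqrt N$ suffice in \cite{NBM}, but only to join solutions whose features satisfy further assumptions. The counterexamples to connectivity in \cite{Kud,Ng21} have two layers. It is therefore natural to ask which conditions on a deep architecture are really needed.

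\paragraph{Main Contribution.}
Let $n_1,\ldots,n_{L-1}$ be the hidden widths and $n_L$ the output dimension. We say that the architecture satisfies \emph{condition} (W) if all hidden widths are at least $2$ and one of the following holds:
\begin{itemize}
\item[(W1)] $n_k\ge N$ for $k=L-1$;
\item[(W2)] $n_k\ge N-1$ and $n_{k+1}\ge\cdots\ge n_{L-1}>n_L$ for some $1\le k\le L-2$.
\end{itemize}
We prove that (W) is \emph{necessary and sufficient} for all sublevel sets to be connected for all distinct samples, all convex losses and all activations in Assumption \ref{ass} (Theorems \ref{thm:main} and \ref{thm:nec}). All three hypotheses above are thus relaxed. For instance, a ReLU network needs only $N$ neurons in its last hidden layer and two in each of the others. Convexity can also be weakened to connectivity of the sublevel sets of the loss as a function of the outputs.

As in \cite{Ng19}, our output layer has a bias. The model of \cite{Ng21} has none, and Theorem \ref{thm:nobias} covers that model too. In the exact setting of \cite{Ng21}, it lowers the width $N+1$ to $N$ for $L=3$, and to the optimal value $N-1$ for $L\ge4$. Necessity refers to the class of activations as a whole. We do not claim that (W) is necessary for each individual activation.

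\paragraph{Preliminaries.}
Let $L\ge2$, write $m=n_L$, and let $X\in\RR^{N\times n_0}$ have distinct rows. For parameters $\theta=(W_l,b_l)_{l=1}^L$ with $W_l\in\RR^{n_{l-1}\times n_l}$ and $b_l\in\RR^{n_l}$, put
\[
F_0=X,\qquad Z_l=F_{l-1}W_l+\ones b_l^T,\qquad F_l=\sigma(Z_l)\quad(1\le l<L),\qquad F_L=Z_L.
\]
Here $\ones$ is an all-ones vector of the appropriate size, and scalar functions act entrywise. The loss is $\Phi(\theta)=\Psi(F_L(\theta))$, with the labels absorbed into $\Psi$. Its sublevel sets are $\{\Phi\le\alpha\}$ and its level sets are $\{\Phi=\alpha\}$. Throughout, ``connected'' means path-connected, components are path components, and $M^\dagger$ is the pseudoinverse of $M$.

\begin{assumption}\label{ass}
The function $\sigma$ is continuous, is not a polynomial, and is of one of these types:
\begin{itemize}
\item[(a)] strictly monotonic (e.g.\ Leaky-ReLU, ELU, sigmoid, tanh, softplus);
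\item[(b)] ReLU;
\item[(c)] $C^\infty$, strictly decreasing on some $(-\infty,c]$ and strictly increasing on $[c,\infty)$ (e.g.\ GELU, SiLU).
\end{itemize}
\end{assumption}
This assumption is in force throughout. In type (a) we take $\sigma$ increasing, since negating the parameters of all hidden layers replaces $\sigma(x)$ by $\sigma(-x)$. Let $J$ be $\RR$, $(0,\infty)$ or $(c,\infty)$ according to the type. Then $\sigma$ maps $J$ homeomorphically onto an open interval $I$, and we denote the inverse by $\tau:I\to J$.

\section{Some Helpful Results}
For a continuous non-polynomial $\sigma$, the functions $x\mapsto\sigma(w^Tx+b)$ span a dense subspace of $C(K)$ for every compact $K\subset\RR^d$ \cite{LLPS}. We need the case of a finite set $K$.

\begin{lemma}\label{lem:span}\cite{LLPS}
If $H\in\RR^{N\times d}$ has distinct rows, then the vectors $\sigma(Hw+b\ones)$ with $w\in\RR^d$, $b\in\RR$ span $\RR^N$.
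\end{lemma}

The next lemma is an abstract form of the operations on neurons used in \cite{Ng19,Ng21}. Permuting neurons with the help of an unused one also appears in \cite{Kud,NBM}.

\begin{lemma}\label{lem:move}
Let $f:\RR^d\to\RR^r$ be a continuous map whose values span $\RR^r$. Let $\beta\in\{0,1\}$ and $n+\beta\ge r$, and let $T\subseteq\RR^{r\times q}\times\RR^s$ be non-empty and connected. For $U=(u_1,\ldots,u_n)$ write $f(U)=[f(u_1),\ldots,f(u_n)]$, and let
\[
S=\{(U,V,b,\eta):(f(U)V+\beta\ones b^T,\eta)\in T\},
\]
where $b$ is omitted if $\beta=0$. Call $U$ \emph{spanning} if $[f(U),\beta\ones]$ has rank $r$, and call neuron $i$ \emph{idle} if $V_{i:}=0$.
\begin{enumerate}
\item Every point of $S$ is joined in $S$ to a point whose $U$ is spanning.
\item The points with a given spanning $U$ form a non-empty connected set. The component $[U]$ of $S$ containing them is constant along any path of spanning $U$.
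\item A point with an idle neuron is joined to every point obtained from it by permuting the neurons.
\item If $n+\beta>r$, then $S$ is connected.
\end{enumerate}
\end{lemma}
\begin{proof}
1. If $U$ is not spanning, some $f(u_i)$ is a linear combination of $\beta\ones$ and the other $f(u_j)$. Shrink $V_{i:}$ to zero, and use this relation to compensate in $b$ and in the other rows of $V$. Now $u_i$ can move freely, and we move it to a value that increases the rank. Repeat.

2. Let $M=[f(U),\ones]$. The points in question are given by $[V^T,b]^T=M^\dagger Z+P$ with $(Z,\eta)\in T$ and $MP=0$, so they form a connected set. Moreover, $M^\dagger$ is continuous in $U$ as long as $U$ is spanning. For $\beta=0$, omit $\ones$ and $b$.

3. Let $i$ be idle and $j\ne i$. Move $u_i$ to $u_j$, transfer row $j$ of $V$ linearly to row $i$, and move $u_j$ to the old value of $u_i$. This swaps the idle neuron with neuron $j$, and such swaps generate all permutations.

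4. Call a set of $r-\beta$ neurons a basis if their values under $f$, together with $\beta\ones$, span $\RR^r$. Every spanning $U$ contains a basis, and $[U]$ contains a point at which all other neurons are idle. There is at least one other neuron. By part 3 and the free motion of idle neurons, $[U]=[U']$ whenever $U$ and $U'$ contain a common basis. Two bases that differ in one element fit into a single $U$, and any two bases are linked by a sequence of such exchanges. So all $[U]$ coincide, and part 1 finishes the proof.
\end{proof}

The following two lemmas treat the layers above the wide one. They extend the argument of \cite{Ng19} for linearly independent data to equal widths and non-invertible activations.

\begin{lemma}\label{lem:inverse}
Let $1\le l\le L$, let $n_l,\ldots,n_L\ge m$, and let $K\subset\RR^m$ be compact. There are parameters for the layers $l+1,\ldots,L$ and a continuous map $g_l:K\to\RR^m$ such that a sample has output $y\in K$ whenever its first $m$ pre-activations at layer $l$ equal $g_l(y)$. In each of the layers $l,\ldots,L-1$, only the first $m$ neurons have non-zero outgoing weights.
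\end{lemma}
\begin{proof}
Let $g_L(y)=y$ and fix $a\in I$. Given $g_{l+1}$, put $g_l=\tau(a\ones+\epsilon g_{l+1})$, with $\epsilon>0$ so small that this is defined on $K$. Let layer $l+1$ apply $h\mapsto(h-a\ones)/\epsilon$ to the first $m$ coordinates.
\end{proof}

\begin{lemma}\label{lem:tail}
Fix $Y\in\RR^{N\times m}$. Let $T_l$ be the set of pairs $(Z,\eta)$, with $Z\in\RR^{N\times n_l}$ and $\eta=(W_s,b_s)_{s>l}$, for which the pre-activation $Z$ at layer $l$ produces the output $Y$. If $l=L$ or $n_l\ge\cdots\ge n_{L-1}>m$, then $T_l$ is non-empty and connected.
\end{lemma}
\begin{proof}
We use downward induction from $T_L=\{Y\}$. Let $p=n_l$ and $q=n_{l+1}$. We first ignore the activation at layer $l$ and consider
\[
R=\{(A,W,b,\eta):A\in\RR^{N\times p},\ W\in\RR^{p\times q},\ (AW+\ones b^T,\eta)\in T_{l+1}\}.
\]
Apply Lemma \ref{lem:move} to the product $W^TA^T$, with $f$ the identity of $\RR^q$, $\beta=0$ and
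\[
T=\{((Z-\ones b^T)^T,(b,\eta)):(Z,\eta)\in T_{l+1},\ b\in\RR^q\}.
\]
If $p>q$, then $R$ is connected by part 4. If $p=q$, parts 1 and 2 show that every point is joined to one with invertible $W$, and that all points with the same sign of $\det W$ are joined. In this case $q>m$, so Lemma \ref{lem:inverse} gives $(Z,\eta)\in T_{l+1}$ with the last column of $Z$ equal to zero. The path $(Z,\diag(1,\ldots,1,t),0,\eta)$, $t\in[-1,1]$, joins the two signs. Hence $R$ is connected in both cases. In both cases it also contains a point where $W$ has a zero row, and by symmetry this row can be prescribed.

For an open interval $I'$, let $R_{I'}$ be the part of $R$ where all entries of $A$ lie in $I'$. For $a\in\RR$ and $0<t\le1$, the map
\[
\kappa_{a,t}(A,W,b,\eta)=\Big(tA+(1-t)a\ones\ones^T,\ W/t,\ b-\tfrac{1-t}{t}\,aW^T\ones,\ \eta\Big)
\]
preserves $AW+\ones b^T$. Take $a\in I'$. A path in $R$ between two points of $R_{I'}$ is compact, so $\kappa_{a,t}$ maps it into $R_{I'}$ for small $t$. Its endpoints stay in $R_{I'}$ while $t$ decreases from $1$. Thus $R_{I'}$ is connected, and it too contains a point with any prescribed zero row of $W$.

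In type (a), $T_l$ is homeomorphic to $R_I$. In type (b), raise the negative entries of $Z$ to zero, and then add a positive constant to all entries while compensating in $b$. This joins any point of $T_l$ to $R_{(0,\infty)}\subseteq T_l$.

In type (c), let $a=\sigma(c)$, and choose $a'>a$ such that both monotone branches of $\sigma$ attain all values in $[a,a')$. Each assignment of a branch to every entry of $Z$ gives a copy of $R_{(a,a')}$ in $T_l$. Every point of $T_l$ is joined to one of these copies. Indeed, apply $\kappa_{a,t}$ to $A=\sigma(Z)$ until all entries lie in $[a,a')$, add a small positive constant to $A$ while compensating in $b$, and lift this path through the inverses of the branches. Finally, two copies whose assignments differ only in column $i$ are joined through a point with $W_{i:}=0$, where column $i$ of $Z$ can move freely. So all copies lie in one component.
\end{proof}

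The last lemma says that one extra neuron makes up for one linear constraint on the pre-activations. This is what allows the width $N-1$.

\begin{lemma}\label{lem:cross}
Let $E\subset\RR^N$ be a linear hyperplane that contains $\ones$ and a vector with distinct entries. There is $z_0\in E$ such that every $y\in\RR^N$ lies in $\Span\{\ones,\sigma(z_0),\sigma(z)\}$ for some $z\in E$.
\end{lemma}
\begin{proof}
In type (b), let $x\in E$ have distinct entries. By Lemma \ref{lem:span}, some $z_0=wx+b\ones\in E$ has $\sigma(z_0)\notin E$. Write $y=\gamma\sigma(z_0)+y'$ with $y'\in E$, and take $z=y'+s\ones$ with $s$ so large that $\sigma(z)=z$.

In types (a) and (c), $\tau$ is not affine: in (a) because $\sigma$ is not a polynomial, and in (c) because $\sigma'(c)=0$. Write $E=\lambda^\perp$. By the hypotheses on $E$, the vector $\lambda$ has at least three non-zero entries, say $\lambda_1,\lambda_2,\lambda_3$. Put $G(a)=\lambda^T\tau(a)$ for $a\in I^N$. We claim that
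\begin{equation}\label{eq:claim}
G(a)=0\ne G(a')\quad\text{for some } a\in I^N \text{ and } a'=s\ones+ta\in I^N \text{ with } t>0.
\end{equation}
The argument follows the classical treatment of quasi-arithmetic means \cite[Chapter III]{HLP}. Suppose that \eqref{eq:claim} fails. For $s\in\RR$ and $t>0$, let $\phi(z)=\tau(s+t\sigma(z))$ on the open interval $J'\subseteq J$ where this is defined. Then $\phi$ maps $E\cap(J')^N$ into $E$. Fix $z\in J'$ and apply this to
\[
z\ones+\big(u/\lambda_1,\ v/\lambda_2,\ -(u+v)/\lambda_3,\ 0,\ldots,0\big)^T
\]
for small $u,v$. With $\psi(w)=\phi(z-w/\lambda_3)$, we find that $\psi(u+v)$ is a function of $u$ plus a function of $v$. Hence $\psi(u+v)+\psi(0)=\psi(u)+\psi(v)$. By continuity, $\phi$ is locally affine, and so it is affine on $J'$. Any equally spaced triple in $I$ is mapped to any other by some $x\mapsto s+tx$. Therefore
\[
\rho=\frac{\tau(x+h)-\tau(x)}{\tau(x)-\tau(x-h)}>0
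\]
depends neither on $x$ nor on $h>0$. Four consecutive increments of $\tau$ are proportional to $1,\rho,\rho^2,\rho^3$, so doubling $h$ gives $\rho=\rho^2$. Thus $\rho=1$ and $\tau$ is affine. This contradiction proves \eqref{eq:claim}.

Since $G$ is strictly monotonic in $a_1$, a small change of $a_1$, with $s$ and $t$ fixed, gives $G(a)G(a')<0$. Then $G$ vanishes at a point $a^0=s_0\ones+t_0a$ of the segment $[a,a']$. As $t_0>0$, the whole segment lies in $\Span\{\ones,a^0\}$. Put $z_0=\tau(a^0)\in E$. Given $y$, choose $\epsilon>0$ so small that $[a,a']+\epsilon y$ lies in $I^N$ and $G$ still changes sign on it. Then $G(a^1+\epsilon y)=0$ for some $a^1\in[a,a']$. The vector $z=\tau(a^1+\epsilon y)$ lies in $E$, and $y=(\sigma(z)-a^1)/\epsilon$.
\end{proof}

\section{Sufficiency of Condition (W)}
We can now state and prove the main theorem.

\begin{theorem}\label{thm:main}
Suppose that Assumption \ref{ass} and condition {\rm(W)} hold. Then $\{\theta:F_L(\theta)\in C\}$ is connected and unbounded for every non-empty connected set $C\subseteq\RR^{N\times m}$. In particular, if $\Psi$ is convex, or merely has connected sublevel sets, then all sublevel sets of $\Phi$ are connected. For any $\Psi$, all components of non-empty level sets of $\Phi$ are unbounded.
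\end{theorem}
\begin{proof}
Let $k$ be as in (W1) or (W2), and fix $Y\in\RR^{N\times m}$. For $j\le k$ and a matrix $H$ with $N$ rows and any number of columns, let $S_j(H)$ be the set of parameters $(W_l,b_l)_{l\ge j}$ that produce the output $Y$ when $H$ is the input to layer $j$. Call $H$ \emph{compatible} if $H_{i:}=H_{i':}$ implies $Y_{i:}=Y_{i':}$. If $H$ is not compatible, $S_j(H)$ is empty. We show by downward induction on $j$ that $S_j(H)$ is connected for every compatible $H$.

For a neuron $u=(w,b)$ with input $H$, write $f(u)=\sigma(Hw+b\ones)$. Call $u$ \emph{separating} if it takes different values on different rows of $H$. We use two facts.
\begin{itemize}
\item[(S1)] In types (a) and (c), separating neurons are dense. Indeed, $\sigma$ is constant on no interval, and the pre-activations of two different rows define a linear map of $u$ onto $\RR^2$.
\item[(S2)] In type (b), raising the bias never makes two different entries of $f(u)$ equal. Once all pre-activations are positive, an arbitrarily small change makes $u$ separating.
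\end{itemize}

\step{Step 1: Solutions that depend continuously on the input.}
Let $H$ be compatible. We construct a point of $S_j(H')$ that depends continuously on $H'$ near $H$. In type (a), we only allow those $H'$ that have the same pairs of equal rows as $H$. In types (b) and (c), we allow all $H'$ near $H$.

Partition the samples into blocks according to equality of the rows of $H$. Take a linear functional that separates the different rows. Pass its value through the first neuron of each of the layers $j,\ldots,k-1$, with biases that keep the pre-activations in $J$, and set the other parameters of these layers to zero. Layer $k$ can then read a vector $x=x(H')\in\RR^N$ that is continuous in $H'$. Equal rows of $H'$ give equal entries of $x$, and different blocks have different entries in $x(H)$. By Lemma \ref{lem:inverse}, it suffices to find a function
\[
h(\xi)=v_0+\sum_{s=1}^{N-1}v_s\,\sigma(w_s\xi+c_s)\qquad\text{with}\qquad h(x_i)=g_{k+1}(Y_{i:})\quad(1\le i\le N),
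\]
where $w_s,c_s$ are fixed and the $v_s\in\RR^m$ are continuous in $H'$. The required values are constant on blocks. For each block $\{i_1,\ldots,i_q\}$, we impose the equation for $i_1$ together with the following conditions.
\begin{itemize}
\item Type (a): nothing more.
\item Type (b): $h'(x_{i_1})=0$ if $q\ge2$. Here we admit only neurons whose kinks avoid the entries of $x(H)$.
\item Type (c): the divided differences $h[x_{i_1},\ldots,x_{i_s}]$ vanish for $2\le s\le q$.
\end{itemize}
These are at most $N$ linear conditions on $h$. For $H'$ near $H$ they depend continuously on $H'$, and they imply all $N$ equations (in type (c), by Newton's interpolation formula).

At $H'=H$, the corresponding functionals are linearly independent on the span of the constants and the admitted neurons. In type (a) this is Lemma \ref{lem:span}. In type (b), that span contains every continuous piecewise linear function whose finitely many kinks avoid the $x_i$. In type (c), the functionals are $h\mapsto h^{(s-1)}(x_{i_1})/(s-1)!$ for $1\le s\le q$. Suppose that a combination $\Lambda$ of them annihilates every $\sigma(w\xi+b)$. Differentiating $d$ times in $w$ at $w=0$, as in \cite{LLPS}, gives $\sigma^{(d)}(b)\Lambda(\xi^d)=0$ for all $b$. So $\Lambda$ annihilates all polynomials, and it is the trivial combination by Hermite interpolation.

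The functionals do not all vanish on the constant function. We can therefore complete that function by at most $N-1$ neurons to obtain an invertible square system. The system stays invertible near $H$, and its solution is continuous in $H'$.

\step{Step 2: $S_k(H)$ is connected.}
Delete repeated samples, so that $H$ has $r\le N$ distinct rows. By Lemmas \ref{lem:span} and \ref{lem:tail}, we can apply Lemma \ref{lem:move} to $S_k(H)$ with $\beta=1$ and $T=T_{k+1}$. Part 4 settles all cases except $r=N$ and $n_k=N-1$. In that case (W2) holds and $N\ge3$. A tuple $U$ is then spanning exactly when $\ones,f(u_1),\ldots,f(u_{N-1})$ is a basis of $\RR^N$, and we must show that all $[U]$ coincide. Let $E_i(U)$ be the hyperplane spanned by this basis without $f(u_i)$.

\emph{Exchange rule: if $E_i(U)$ contains a vector with distinct entries, then $[U]$ is unchanged by permuting the neurons, and also by replacing $u_i$ with any $u$ such that $f(u)\notin E_i(U)$.}

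To prove the rule, apply $g_{k+2}$ to the rows of $Y$ to get $Y'\in\RR^{N\times m}$. Lemma \ref{lem:cross} gives $z_0,\ldots,z_m\in E_i(U)$ such that the columns of $Y'$ lie in $\Span\{\ones,\sigma(z_0),\ldots,\sigma(z_m)\}$. Since $n_{k+1}\ge m+1$, we can realize $z_0,\ldots,z_m$ as columns of $Z_{k+1}$ with neuron $i$ of layer $k$ idle. We then realize $Y'$ as the first $m$ columns of $Z_{k+2}$, and Lemma \ref{lem:inverse} gives the output $Y$. So there is a point with this $U$ at which $u_i$ can move freely. The rule now follows from parts 2 and 3 of Lemma \ref{lem:move}.

Next we show that every $[U]$ is represented by a tuple that contains a separating neuron. In types (a) and (c) this follows from (S1), because being spanning is an open condition. In type (b), take a separating $u$. As $f(u)$ is not constant, it lies outside some $E_i(U)$. If this hyperplane contains a vector with distinct entries, replace $u_i$ by $u$. Otherwise it is covered by the finitely many hyperplanes $\{z:z_s=z_{s'}\}$, $s\ne s'$, and so equals one of them. By (S2), we can then make $u_i$ separating along a path on which $U$ stays spanning.

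Suppose that two spanning tuples $U,U'$ share a separating neuron. If some $u_i$ does not occur in $U'$, replace it by a neuron $u'$ of $U'$ with $f(u')\notin E_i(U)$. The exchange rule applies because the shared neuron is retained. Repeating this and finally permuting, we get $[U]=[U']$.

In general, let $U$ and $U'$ contain separating neurons $u$ and $u'$. If $\ones,f(u),f(u')$ are independent, some spanning tuple contains both $u$ and $u'$, and so $[U]=[U']$. Otherwise we argue in this way twice, passing through a separating $u''$ with
\[
f(u'')\notin\Span\{\ones,f(u)\}=\Span\{\ones,f(u')\}.
\]
In types (a) and (c), such a $u''$ exists by (S1), Lemma \ref{lem:span} and $N\ge3$. In type (b), let $x=Hw$ have distinct entries, the smallest being $x_s$. The vectors $\sigma(x-t\ones)$ with $t$ below the second smallest entry have distinct entries. Together with $\ones$, they span the three-dimensional space $\Span\{\ones,x,e_s\}$, where $e_s$ is the $s$-th unit vector. So $u''$ exists here too.

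\step{Step 3: From $j+1$ to $j$.}
Let $j<k$, let $H$ be compatible, and let $U=(u_1,\ldots,u_{n_j})$ be the neurons of layer $j$. The points of $S_j(H)$ with a given $U$ form a copy of $S_{j+1}(f(U))$. If $f(U)$ is compatible, this set is non-empty by Step 1 and connected by induction. Denote its component in $S_j(H)$ by $[U]$. By Step 1, $[U]$ is locally constant, hence constant, along any path on which $f(U)$ stays compatible. In type (a) we require for this that the pairs of equal rows of $f(U)$ do not change.

Along such a path we can make the single column $f(u_1)$ compatible. In types (b) and (c), compatibility is an open condition, so (S2) or (S1) lets us make $u_1$ separating. In type (a), two rows of $f(U)$ agree exactly when the same rows of $[H,\ones]U$ agree. The column operation $u_1\mapsto u_1+t\sum_{i\ge2}\gamma_iu_i$, $t\in[0,1]$, preserves these pairs. For generic $\gamma$, the final first column distinguishes all rows that $f(U)$ distinguishes.

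If a column $f(u_i)$ is compatible, Step 1 applied to that column gives a point of $S_{j+1}(f(U))$ at which all other neurons of layer $j$ are idle. These can then be moved freely without changing $[U]$. Now let $f(u_1)$ and $f(u_1')$ both be compatible. Since $n_j\ge2$, the moves
\[
U\ \to\ (u_1,u_1',\ldots)\ \to\ (u_1',u_1',\ldots)\ \to\ U'
\]
show that $[U]=[U']$. Hence $S_j(H)$ is connected.

\step{Step 4: Conclusion.}
We have shown that every fibre $F_L^{-1}(Y)=S_1(X)$ is non-empty and connected. The point built in Step 1 has an idle neuron in layer $L-1$, since it uses at most $N-1$ neurons of that layer under (W1), and at most $m$ under (W2). So every fibre is unbounded. Every component of a non-empty level set contains a fibre, and is therefore unbounded.

It remains to lift a path $Y(t)$ in $C$ to parameter space. Fix the first $k$ layers so that $F_{k-1}$ has distinct rows and $[F_k,\ones]$ has rank $N$, using Lemma \ref{lem:span}. Fix the layers above $k+1$ by Lemma \ref{lem:inverse}, with $K$ the set of all rows of all $Y(t)$. Then
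\[
[W_{k+1}^T,b_{k+1}]^T=[F_k,\ones]^\dagger\,[g_{k+1}(Y(t)),0]
\]
is a path with output $Y(t)$. Since the fibres are connected, so is $F_L^{-1}(C)$.
\end{proof}

\begin{theorem}\label{thm:nobias}
Consider the model in which $b_L$ is fixed at zero. Let $\sigma$ be of type (a) and vanish somewhere. Suppose that {\rm(W)} holds, with the lower bound on $n_k$ raised by one if $k\ge L-2$. Then all conclusions of Theorem \ref{thm:main} hold.
\end{theorem}
\begin{proof}
The bias $b_L$ was used in three places. The first is the step $l=L-1$ of Lemmas \ref{lem:inverse} and \ref{lem:tail}. There we take $a=0\in I$ and omit $b$. The second is the exchange rule when $k=L-2$, which is no longer needed because $n_k\ge N$. The third is the constant column available to layer $k+1$ when $k=L-1$. Now $n_k\ge N+1$, so Step 2 follows from part 4 of Lemma \ref{lem:move} with $\beta=0$. In Steps 1 and 4, Lemma \ref{lem:span} lets us use at most $N$ neurons and no constant, which still leaves one neuron idle.
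\end{proof}

The case $k=1$ contains the main theorem of \cite{Ng21}. Indeed, a monotonic bijection of $\RR$ is continuous and has a zero, and every polynomial is a linear combination of its translates.

\section{Necessity of Condition (W)}
We now show that Theorem \ref{thm:main} holds for no other architecture. Case 2 below is the determinant argument of \cite{Ng21}. In Case 3 we tailor the activation to a chosen parameter, an idea used in \cite{LDS} to create bad basins in two-layer networks.

\begin{theorem}\label{thm:nec}
Let $N\ge2$, and suppose that $(n_0,\ldots,n_L)$ violates {\rm(W)}. Then there are a non-affine, increasing, piecewise linear bijection $\sigma$ of $\RR$, a matrix $X$ with distinct rows, and a target $Y$ such that $F_L^{-1}(Y)$ is non-empty and disconnected. Thus the square loss $\|F_L-Y\|_F^2$ has a disconnected set of global minima. The same holds in the model with $b_L=0$.
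\end{theorem}
\begin{proof}
Let $x=(1,2,\ldots,N)^T$ and $X=[x,0]$. In each case we find two points with $b_L=0$ in different components of one fibre, which proves the claim for both models.

\step{Case 1: Some hidden layer $l$ has width one.}
Take any odd $\sigma$ of the stated kind. Choose $\theta$ with $b_L=0$ such that the first two rows of $Y=F_L(\theta)$ differ. Then $(F_l)_1-(F_l)_2$ has no zero on the fibre. Negating the incoming weights, bias and outgoing weights of the neuron preserves the output and changes the sign of this difference.

\step{Case 2: $n_{L-1}\le\min(m,N-1)$.}
Take $\sigma$ odd again, and let $\Pi$ be the orthogonal projection onto $\ones^\perp$. By Lemma \ref{lem:span}, there is $\theta$ with $b_L=0$ such that $\Pi F_{L-1}$ and $W_L$ both have rank $n_{L-1}$. Let $Y=F_L(\theta)$. On the fibre we have $\Pi F_{L-1}W_L=\Pi Y$, so the columns of $\Pi F_{L-1}$ form a basis of the column space of $\Pi Y$. Its orientation is constant along paths, but is reversed by negating one neuron.

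\step{Case 3: All hidden widths are at least two, and $m<n_{L-1}\le N-1$.}
Write $n=n_{L-1}$, and note that $N\ge3$. Let $j\ge0$ be the least index with $n_{j+1}\ge\cdots\ge n_{L-1}$. Then $j=0$ or $n_j<n_{j+1}$. Since (W2) fails,
\begin{equation}\label{eq:narrow}
n_l\le N-2\qquad\text{for }\max(j,1)\le l\le L-2.
\end{equation}
No coordinate vector lies in $\Span\{\ones,x\}$, so there is a unit vector $\mu\perp\ones,x$ without zero entries. Let $Q$ be the orthogonal projection onto $\{\ones,\mu\}^\perp$, a space of dimension $N-2$.

\step{The base point.}
Put $A_0=X$. For $l=1,\ldots,L-1$ we choose parameters $(W_l^0,b_l^0)$ and a matrix $A_l\in\RR^{N\times n_l}$ with distinct entries and $\mu^TA_l=0$. Let $B_l$ be a generic $n_{l-1}\times n_l$ matrix subject to $B_l\ones=0$. It has rank $\min(n_{l-1},n_l-1)$. Since $n_l\ge2$ and $A_{l-1}$ has distinct rows, each column of $A_{l-1}B_l$ has distinct entries. Set
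\[
W_l^0=\begin{cases}B_l,&l\le j+1,\\ B_l+\ones\ones^T/n_l,&l>j+1,\end{cases}
\qquad
\begin{aligned}Z_l^0&=A_{l-1}W_l^0+\ones(b_l^0)^T,\\ M_l&=A_{l-1}B_l+\ones(b_l^0)^T.\end{aligned}
\]
Thus $W_{j+1}^0\ones=0$, and $W_l^0\ones=\ones$ for $l>j+1$. Also $\mu^TZ_l^0=\mu^TM_l=0$ and $QM_l\ones=0$. Choose $A_l$ generically within distance $1$ of $M_l$, subject to $\mu^TA_l=0$ and, if $l=L-1$, to $QA_l\ones=0$. By \eqref{eq:narrow} and $n-1\le N-2$,
\begin{equation}\label{eq:ker}
\ker QA_l=\{0\}\quad(\max(j,1)\le l\le L-2),\qquad \ker QA_{L-1}=\RR\ones.
\end{equation}
Before choosing $A_l$, we scale $B_l$ and select $b_l^0$ so that the entries of $M_l$ are far from each other and far above all entries from earlier layers. The difference $Z_l^0-M_l$ does not depend on these choices. We can therefore ensure that the entries of $Z_1^0,\ldots,Z_{L-1}^0$ are all distinct, and are ordered like the corresponding entries of $A_1,\ldots,A_{L-1}$.

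For small $\delta,\epsilon>0$, put $\epsilon_{L-1}=\epsilon$ and $\epsilon_l=0$ for $l<L-1$, and define
\begin{equation}\label{eq:sigma}
\sigma\big((Z_l^0)_{is}+\xi\big)=(A_l)_{is}-\epsilon_l\mu_i+\xi+\tfrac12\sgn(\mu_i)|\xi|\qquad(|\xi|\le\delta).
\end{equation}
For all sufficiently small $\delta$ and $\epsilon$, these intervals are disjoint and $\sigma$ extends to an increasing piecewise linear bijection. Complete $\theta^0$ by $W_L^0=\ones\ones^T$ and $b_L^0=0$. Its hidden pre-activations are the $Z_l^0$. The first column of $Y=F_L(\theta^0)$ is $y=A_{L-1}\ones-\epsilon n\mu$, so $Qy=0$ and $\mu^Ty=-\epsilon n$.

\step{An estimate on the fibre.}
For $\theta\in F_L^{-1}(Y)$ and $j<l<L$, let $D_l=Z_l-Z_l^0$. Let $\Delta(\theta)$ be the largest absolute value of an entry of these matrices. Let $v$ be the first column of $W_L$, and put $t(\theta)=\ones^Tv/n$. Suppose that $\Delta\le\delta$. Below, $o(1)$ denotes a quantity that tends to zero with $\delta$, uniformly in $\theta$ and $\epsilon$. By \eqref{eq:sigma}, for $j<l<L$,
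\begin{equation}\label{eq:layer}
QF_l=QA_l+o(1),\qquad \mu^TF_l=\mu^TD_l+\tfrac12|\mu|^T|D_l|-\epsilon_l\ones^T.
\end{equation}

We have $QF_{L-1}v=0$ and $\mu^TF_{L-1}v=-\epsilon n$, so $v\ne0$. By \eqref{eq:ker} and \eqref{eq:layer}, it follows that $t\ne0$ and that $p_{L-1}:=v/t$ equals $\ones+o(1)$. For $j+1<l<L$, the equation $QF_{l-1}W_l=QZ_l$ and \eqref{eq:ker} give $W_l=W_l^0+o(1)$. Hence the vectors defined recursively by $p_{l-1}=W_lp_l$ also equal $\ones+o(1)$.

Next, there is a vector $u=\ones+o(1)$ with $\mu^TD_{j+1}u=0$. If $j=0$, take $u=\ones$, since $\mu^TX=0$. If $j\ge1$, the matrix $QZ_{j+1}^0=QA_jB_{j+1}$ has rank $n_j$, by \eqref{eq:ker} and $n_j<n_{j+1}$, and it annihilates $\ones$. The nearby matrix $QZ_{j+1}=QF_jW_{j+1}$ has rank at most $n_j$, hence exactly $n_j$ for small $\delta$. Let $u$ be the orthogonal projection of $\ones$ onto its kernel. Kernels vary continuously among matrices of constant rank, so $u=\ones+o(1)$. The rank also forces $QF_j$ to be injective. Thus $W_{j+1}u=0$, and $\mu^TD_{j+1}u=\mu^TF_jW_{j+1}u=0$.

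Multiply the second identity in \eqref{eq:layer} by $p_l$ and sum over $l$. For $l>j+1$ we have $\mu^TD_lp_l=\mu^TZ_lp_l=\mu^TF_{l-1}p_{l-1}$, so the sum telescopes. Using $\mu^TF_{L-1}p_{L-1}=-\epsilon n/t$ and $\ones^Tp_{L-1}=n$, we obtain
\[
\epsilon n\Big(1-\frac1t\Big)=\mu^TD_{j+1}(p_{j+1}-u)+\frac12\sum_{l=j+1}^{L-1}|\mu|^T|D_l|\,p_l.
\]
Fix $\delta$ so small that, entrywise, $p_l\ge\frac12$ for all $l$ and $|p_{j+1}-u|\le\frac18$. The right-hand side is then at least $\frac18\Delta\min_i|\mu_i|$. Now fix a small $\epsilon$ with $8\epsilon n<\delta\min_i|\mu_i|$. On the fibre, we have proved that
\[
\Delta\le\delta\ \text{ and }\ t\ge0\qquad\Longrightarrow\qquad\Delta<\delta\ \text{ and }\ t>0.
\]
So the part of the fibre where $\Delta\le\delta$ and $t\ge0$ is both closed and open in the fibre. It contains $\theta^0$. Swapping two neurons of layer $L-1$ in $\theta^0$ gives a point of the fibre with $\Delta>\delta$, because the intervals in \eqref{eq:sigma} are disjoint. This point lies in another component.
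\end{proof}

\end{document}
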